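\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newcommand{\p}{\mathbf{p}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\z}{\mathbf{z}}

\begin{document}
\title{\LARGE \bf Time, Bandwidth and Path Loss in Collision-Free Formation Control With Broadcast Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how fast a compact swarm of $n$ agents can reach a formation without collisions when the wireless channel is their only source of information about each other. The agents are synchronized, know their own positions, and move with bounded speed in obstacle-free space of dimension $q\geq2$. They share $m\geq q+1$ broadcasts per update over a noiseless Wireless Multiple Access Channel. Its coefficients decay with path-loss exponent $\alpha$ and are known only within a fixed factor greater than one. Up to logarithmic factors, the optimal worst-case time is
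$$n^{1/q}+\min\{n^{2/(q+1)},\,(n/m)^{1/(1+\alpha)}\}.$$
Thus a fixed number of broadcasts attains the order of time of a central planner if $\alpha>q-1$, and cannot do so if $\alpha<q-1$. If the coefficients are only known to be positive, the formula holds with $\alpha=0$ and up to constant factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Mobile agents that share a radio channel also share the space they move in. A coordination strategy for a large team has to manage both.

For \textit{formation control}, Molinari and Raisch \cite{mr} proposed to let all agents transmit at once and to use the superposition of their signals. In their scheme, three orthogonal transmissions per update serve any number of agents in the plane, although the channel coefficients are unknown. Collision avoidance and double-integrator dynamics were left open.

It is not clear that this economy is compatible with safety. Safety concerns every pair of agents, whereas a receiver obtains only a sum with unknown weights. In \cite{emr24}, collisions are avoided by adding on-board object detection and potential fields. That controller can stop in a local minimum, and no time bound is given. The extension to general dynamics in \cite{emr26} again lists collision avoidance as future work.

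Time bounds are known under other information patterns. A central planner can rearrange a compact planar swarm in time $O(\sqrt n)$ \cite{demaine}. The same order is attained on a grid by robots that detect their neighbors \cite{grossi}; see \cite{sharma} for related bounds on vehicle routing. Traffic laws, including one that needs no perception and takes time proportional to the area, go back to \cite{shoham}. These works do not address what a superposition channel can contribute.

This paper answers that question for synchronized agents that cannot sense each other, and whose initial positions and formation have diameter $O(n^{1/q})$ in obstacle-free $\mathbb{R}^q$. Let there be $m$ broadcasts per update, and let the channel coefficients be known within a fixed factor $\beta>1$ of $(1+\text{distance})^{-\alpha}$. Up to logarithmic factors, the optimal worst-case time turns out to be
\begin{equation}
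\label{eq:law}
n^{\frac1q}+\min\Big\{n^{\frac2{q+1}},\,(n/m)^{\frac1{1+\alpha}}\Big\}.
\end{equation}
In the plane, with the three broadcasts of \cite{mr}, the exponent of $n$ falls from $2/3$ to $1/2$ as $\alpha$ grows from $1/2$ to $1$. For $\alpha>1$, neither sensors nor a central planner could improve the order.

The lower bound applies to every protocol, with arbitrary coding and unlimited power and precision. Its main step shows that, if the nominal gains differ by at most a factor $\kappa$, fading can make the values at \emph{all} receivers depend on only $O(m\kappa\log n)$ agents per update. The proof adapts sampling by Lewis weights \cite{lewis,cp}, bases of maximal volume \cite{ak}, and rectangle counting from communication complexity \cite{kn}. The upper bound uses spatial reuse \cite{gk}, transport of data by moving nodes \cite{gt}, and classical routing and sorting methods \cite{acg,leighton,ns}.

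Sections \ref{sec:notation} and \ref{sec:problem} fix the notation and the task, and Section \ref{sec:comm} describes the channel. The control strategies are given in Section \ref{sec:sol} and analyzed in Section \ref{sec:conv}. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:comp} compares the resulting regimes, and Section \ref{sec:concl} lists what remains open.

\section{Notation}
\label{sec:notation}
The positive and nonnegative integers are $\mathbb{N}$ and $\mathbb{N}_0$, and $[b]:=\{0,\dots,b-1\}$. The Euclidean norm is $\|\cdot\|$, the standard basis of $\mathbb{R}^q$ is $\mathbf e_1,\dots,\mathbf e_q$, and $\mathbb{I}$ is an identity matrix. Logarithms are natural unless a base is shown.

The parameters $q,\lambda,\alpha,\beta,\Delta_1,\Delta_2$ introduced below are fixed. All constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, may depend on them, but not on $n$ or $m$.

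\section{Problem Description}
\label{sec:problem}
The agents $\mathcal{N}=\{1,\dots,n\}$, $n\geq2$, move in $\mathbb{R}^q$, $q\geq2$, according to
\begin{equation}
\label{eq:dyn}
\dot\p_i(t)=\mathbf u_i(t),\qquad \|\mathbf u_i(t)\|\leq1 .
\end{equation}
They communicate at commonly known update times $0=t_0<t_1<\cdots$, where $0<\Delta_1\leq t_{k+1}-t_k\leq\Delta_2$.

Let $\lambda\geq1$ and $R:=\lambda n^{1/q}$. An \textit{instance} consists of initial positions $\p_i(0)$ in some translate of $[-R,R]^q$ and of desired displacements $\dd_i\in[-R,R]^q$. The initial positions have pairwise distances at least $1$, and so do the displacements. Of the instance, agent $i$ knows only $\p_i(0)$ and $\dd_i$.

A run is \textit{safe} if
\begin{equation}
\label{eq:safe}
\forall t\geq0,\ \forall i\neq j,\quad \|\p_i(t)-\p_j(t)\|\geq1 .
\end{equation}
It reaches the formation by time $T$ if, for some $\p^*\in\mathbb{R}^q$,
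\begin{equation}
\label{eq:form}
\forall t\geq T,\ \forall i\in\mathcal N,\quad \p_i(t)=\p^*+\dd_i .
\end{equation}

\section{Communication System}
\label{sec:comm}
\subsection{Wireless Multiple Access Channel}
Each update offers $m\geq q+1$ orthogonal broadcasts, which are shared by all agents. As in \cite{mr}, there is no noise and the broadcasts of one update see the same coefficients. For $\alpha\geq0$, the \textit{nominal gain} is
$$\gamma(\p,\z):=(1+\|\p-\z\|)^{-\alpha}.$$

\begin{definition}[Channel]
If the agents send $\omega_j(k)\in\mathbb{R}^m$ at time $t_k$, then agent $i$ receives
\begin{equation}
\label{eq:wmac}
\nu_i(k)=\sum_{j\neq i}\xi_{ij}(k)\,\omega_j(k).
\end{equation}
Given $\beta\in(1,\infty]$, the unknown coefficients are \textit{admissible} if they are positive and
\begin{equation}
\label{eq:adm}
\frac1\beta\leq\frac{\xi_{ij}(k)}{\gamma(\p_i(t_k),\p_j(t_k))}\leq\beta .
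\end{equation}
\end{definition}

For $\beta=\infty$, only positivity is required. This is the channel of \cite{mr} on the complete graph.

\begin{definition}[Protocol]
A \textit{protocol} specifies the signals and the input of each agent $i$ as arbitrary functions of time, $i$, $\p_i(0)$, $\dd_i$ and the values that $i$ has received. It may depend on $n$, $m$ and the fixed parameters. It \textit{achieves} time $T$ if (\ref{eq:safe}) and (\ref{eq:form}) hold for all instances and all admissible coefficients. The infimum of the achievable times is $T^*$.
\end{definition}

\begin{observation}
\label{obs:travel}
Even for a central planner, $T^*\geq R$.
\end{observation}
To see this, take $\p_1(0)=\dd_2=\lfloor R\rfloor\mathbf e_1$ and $\p_2(0)=\dd_1=-\lfloor R\rfloor\mathbf e_1$, and use other integer points for the remaining agents. The vector $\p_1-\p_2$ must change by $4\lfloor R\rfloor\geq2R$, at speed at most $2$.

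\subsection{Communication System Design}
At time $t_0$, agent $1$ alone sends the constant $1$ and the entries of $\mathbf o:=\p_1(0)$. Every other agent recovers $\mathbf o$ by the normalization of \cite{mr}, i.e., by dividing by the first received value. The formation will be built around $\p^*=\mathbf o$.

The points of $\mathbf o+2\mathbb{Z}^q$ are called \textit{sites}, and two sites at distance $2$ are \textit{adjacent}. An \textit{array} of side $W$ is a cube of $W^q$ sites, indexed by $[W]^q$. In an array of side $2L\Lambda$, with $L,\Lambda\in\mathbb N$, the $L^q$ \textit{districts} are the index sets
$$2\Lambda a+[\Lambda]^q,\qquad a\in[L]^q .$$
Let $\bar\alpha:=\min\{\alpha,q-\frac12\}$. The next result shows that one broadcast can carry a separate bit in every district.

\begin{proposition}
\label{prop:link}
For $\beta<\infty$, there is a constant $c_1\in(0,1]$ with the following property. Let
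\begin{equation}
\label{eq:reuse}
L\leq\max\{1,\,c_1(L\Lambda)^{\bar\alpha/q}\},
\end{equation}
and designate one site in each district. In a given broadcast, let the agents on designated sites send $0$ or $1$, and let all others send $0$. Then an agent adjacent to a designated site can decide whether a $1$ was sent from that site.
\end{proposition}
\begin{proof}
A $1$ from that site contributes at least $\vartheta:=3^{-\alpha}/\beta$. There are $O(l^{q-1})$ districts whose index $a$ differs by $l\geq1$, in the maximum norm, from that of the site's district. They are at distance at least $\Lambda l$ from the receiver. As $q-1-\bar\alpha\geq-\frac12$, the interference is at most a constant times
$$\sum_{l=1}^{L-1}l^{q-1}(\Lambda l)^{-\bar\alpha}\leq2L^q(L\Lambda)^{-\bar\alpha}.$$
It is zero for $L=1$. Otherwise, by (\ref{eq:reuse}), it is at most $\vartheta/2$ for small $c_1$. The receiver compares its value with $3\vartheta/4$.
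\end{proof}

\section{Proposed solution}
\label{sec:sol}
All motions follow a common timetable and consist of \textit{strokes}. In a stroke, all agents have constant velocities. Its duration is a common bound on the distances to be covered.

Every strategy starts with two \textit{entry} strokes. Each agent multiplies its position relative to $\mathbf o$ by $1+2\sqrt q$, and then goes to a nearest site, its \textit{source}. The same rule, applied to $\mathbf o+\dd_i$, defines the \textit{destination} of agent $i$. Every strategy ends with two \textit{exit} strokes, which follow this rule backwards from the destination to $\mathbf o+\dd_i$.

All sources and destinations lie in a known array $\mathcal Q$, whose side $D=O(R)$ is a power of two. Number its $N:=D^q=\Theta(n)$ sites by $[N]$. Agent $i$ knows the numbers $\sigma_i$ and $\delta_i$ of its source and destination.

Between entry and exit, the agents move in \textit{rounds}. A round exchanges the contents, possibly empty, of some disjoint pairs of adjacent sites. An agent that has to move by $\pm2\mathbf e_l$ makes the three strokes
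\begin{equation}
\label{eq:round}
\pm\tfrac12\mathbf e_{l+1},\qquad\pm2\mathbf e_l,\qquad\mp\tfrac12\mathbf e_{l+1},
\end{equation}
where $\mathbf e_{q+1}:=\mathbf e_1$. A round takes time $3$.

The strategies are described in terms of \textit{registers}. These are names assigned to distinct sites by a commonly known \textit{placement}. Each agent occupies a register of its own. Two operations are used; both are implemented in Proposition~\ref{prop:ops}.
\begin{itemize}
\item[$\blacksquare$] A \textit{change of placement} carries all registers, with their occupants, to new commonly known sites.
\item[$\blacksquare$] A \textit{block move} uses a commonly known partition of the registers into blocks. Each agent selects a register of its current block and is brought there. The selections must be distinct, but no agent needs to know those of the others.
\end{itemize}
Each strategy starts with the agents' registers on their sources. It ends with a change of placement that puts their final registers on their destinations.

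\subsection{Silent strategy}
Let $h:=\lceil N^{2/(q+1)}\rceil$ and $b:=\lceil N/h\rceil$. Write $\sigma_i=h\sigma'+\sigma''$ and $\delta_i=h\delta'+\delta''$, with $\sigma'',\delta''\in[h]$. The registers are the elements of $[b]\times[b]\times[h]$, and agent $i$ passes through
\begin{multline}
\label{eq:silent}
(\sigma',0,\sigma'')\to(\sigma',\delta',\sigma'')\\
\to(\sigma',\delta',\delta'')\to(0,\delta',\delta'').
\end{multline}
The middle transition is one block move. Each of the other two consists of at most $q$ block moves, which change one base-$h$ digit at a time.

\subsection{Orthogonal strategy}
The agents take turns, $\lfloor m/2\rfloor$ per update, in sending $(1,\,N\sigma_i+\delta_i)$ on two broadcasts of their own. After normalization, all sources and destinations are commonly known, and one change of placement suffices.

\subsection{Collector strategy}
This strategy requires $\beta<\infty$. With a large constant $C_1$, set
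\begin{gather}
\tau:=n^{1/q}+(n\log n/m)^{1/(1+\alpha)},\label{eq:tau}\\
L:=\max\{1,\lfloor c_1\tau^{\bar\alpha/q}\rfloor\},\qquad
\Lambda:=\lceil C_1\tau/L\rceil .\label{eq:L}
\end{gather}
Let $g$ be the largest power of two not exceeding $n^{1/(2q^2)}$. The registers are the elements of $[N]$, and agent $i$ starts in register $\sigma_i$. The \textit{key} of a register is the destination number of its occupant, or $\infty$ if it is empty.

The keys are first sorted in a constant number of \textit{stages} (Proposition \ref{prop:sort}). A stage uses a fixed partition into blocks of $g$ registers, and permutes each block as a function of the keys in that block.

To execute a stage, each block is placed on one row of its own \textit{ladder}, a $2\times g$ rectangle of sites. The sites of this row are the \textit{bays}; the other row is the \textit{lane}. The ladders are disjoint, each lies in a district, and no district has more than $\lceil N/(gL^q)\rceil$ of them. A \textit{slot} consists of $\lceil N/(gL^qm)\rceil$ updates, whose broadcasts are allotted so that ladders of the same district use different ones. By Proposition \ref{prop:link}, every ladder can pass one bit between adjacent sites in each slot.

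The lane is initially empty. Its future occupant is called the \textit{collector}. For $u=1,\dots,g$, every ladder does the following.
\begin{enumerate}
\item The collector, if there is one, sends $1$ from lane site $u$.
\item If bay $u$ has an occupant and it has detected this $1$, it sends a $1$ followed by the $\log_2N$ bits of its key.
\item If bay $u$ has an occupant that detected no $1$, it steps onto lane site $u$ and becomes the collector.
\item If $u<g$, the collector advances to lane site $u+1$.
\end{enumerate}
In a nonempty block, the first occupant thus becomes the collector and learns all keys. It computes the permutation, walks back, tells each occupant its new register in $\log_2g$ slots, and steps off at its own bay. One block move completes the stage.

After sorting, the agents occupy registers $0,\dots,n-1$ in the order of their keys. Write registers and keys with $q$ digits in base $D$. For $l=1,\dots,q$, a block move replaces the $l$-th most significant digit of each agent's register by that of its key. This is the monotone routing of \cite{ns}, and it brings agent $i$ to register $\delta_i$.

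\section{Convergence}
\label{sec:conv}
\begin{theorem}
\label{thm:upper}
Consider the system of Sections \ref{sec:problem} and \ref{sec:comm}. For every $\beta\in(1,\infty]$,
\begin{equation}
\label{eq:up1}
T^*=O\Big(n^{\frac1q}+\min\Big\{n^{\frac2{q+1}},\frac nm\Big\}\Big).
\end{equation}
If $\beta<\infty$, then also
\begin{equation}
\label{eq:up2}
T^*=O\Big(n^{\frac1q}+\min\Big\{n^{\frac2{q+1}},\Big(\frac{n\log n}m\Big)^{\frac1{1+\alpha}}\Big\}\Big).
\end{equation}
\end{theorem}

The proof treats the elementary motions first and the three strategies afterwards.

\begin{observation}
\label{obs:safe}
Entry, exit and all rounds are safe. The sources are distinct, and so are the destinations.
\end{observation}
The dilation increases all distances, to at least $1+2\sqrt q$. Each agent then moves by at most $\sqrt q$. This settles entry and, by time reversal, exit; both take time $O(R)$.

In a round, each agent stays within $1/2$ of its lattice edge, or rests on a site that belongs to none of the edges used. Disjoint edges and sites are at distance at least $2$. Two agents on the same edge are at distance at least $2$ during the first and last stroke of (\ref{eq:round}). During the middle stroke, they travel on parallel lines at distance $1$.

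\begin{proposition}
\label{prop:ops}
In an array of side $W$, a change of placement takes $O(W)$ rounds. So does a block move, if there are at most $W^q/4$ registers and each block has at most $W/4$ of them. Neither operation uses communication.
\end{proposition}
\begin{proof}
By \cite{acg}, every permutation of the grid $[W]^q$ is a product of at most $(2q-1)W$ sets of disjoint exchanges of adjacent sites. This gives the first claim.

For a block of $v$ registers, reserve $2v$ consecutive sites of a row. Packing these segments greedily fills at least half of each row before a new one is started, so all of them fit. Put the old copy of register $u\in\{1,\dots,v\}$ at position $v+1-u$ of the segment. Put an empty new copy of register $w\in\{1,\dots,v\}$ at position $v+w$.

In round $l=1,\dots,2v-1$, exchange old copy $u$ with new copy $w$ whenever $u+w-1=l$. These pairs are disjoint. Before that round, the two copies have made $w-1$ steps to the right and $u-1$ steps to the left, respectively. They are therefore at the adjacent positions $v-u+w$ and $v-u+w+1$.

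An agent going from $u$ to $w$ follows old copy $u$ up to this round. It then stays on its site, which passes to new copy $w$, and follows that copy afterwards. No other agent has selected $w$, so the other site of the pair is empty. Staying thus amounts to omitting one exchange from the round. At the end, all agents occupy the selected new copies.
\end{proof}

\begin{proposition}
\label{prop:sort}
For $n$ larger than a constant, $O(1)$ stages suffice to sort the $N$ keys.
\end{proposition}
\begin{proof}
We use Leighton's columnsort \cite{leighton}. Let $v=rs$, where $r$ is even, $s$ divides $r$, and $r\geq2(s-1)^2$. Then there are four fixed partitions of $v$ positions into ordered sets of size $r$ or $r/2$, such that sorting the sets of each partition in turn sorts every input.

For a power of two $v\geq32$, let $s$ be the largest power of two with $2s^3\leq v$. Then $r=v/s$ meets these conditions, and $r/16\leq(v/16)^{2/3}$. Apply this recursively to all sets larger than $g$. After $l$ levels there are at most $4^l$ partitions, into sets of size at most $\max\{g,16N^{(2/3)^l}\}$. Fix $l$ with $(2/3)^l<1/(2q^2)$. For large $n$, all sizes are then at most $g$. As they are powers of two and $g$ divides $N$, the sets of each partition can be grouped into blocks of size exactly $g$.
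\end{proof}

\textit{Silent strategy.} Before the middle transition of (\ref{eq:silent}), an agent's register determines its source. After it, the register determines its destination. By Observation \ref{obs:safe}, the selections in every block move are thus distinct. Blocks have size at most $h$, and there are $b^2h\leq4N^2/h\leq4h^q$ registers. Proposition \ref{prop:ops} applies in an array of side $4h$ that contains $\mathcal Q$. The time is $O(n^{2/(q+1)})$.

\textit{Orthogonal strategy.} It takes $O(1+n/m)$ updates and $O(D)$ rounds. Together with the silent strategy, this proves (\ref{eq:up1}).

\textit{Collector strategy.} We may assume that $n$ is large, as the silent strategy covers bounded $n$. Use an array of side $W=2L\Lambda=\Theta(\tau)$. For large $C_1$, it can be chosen to contain $\mathcal Q$, and $N\leq W^q/4$ and $g,D\leq W/4$ hold. Since $L\Lambda\geq\tau$, (\ref{eq:L}) implies (\ref{eq:reuse}).

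From $\bar\alpha\leq q-\frac12$ we get $\Lambda\geq C_1\tau^{1/(2q)}\geq g$. A district therefore has room for
$$\lfloor\Lambda/g\rfloor\lfloor\Lambda/2\rfloor\Lambda^{q-2}\geq\frac{\Lambda^q}{8g}\geq\frac{C_1^qn}{8gL^q}\geq\frac N{gL^q}$$
ladders, as required. Within a ladder, only the collector moves, and always to an empty adjacent site. These moves are rounds.

A stage takes $O(W+g)$ rounds and $O(g\log n)$ slots. The number of its updates is
$$O\Big(g\log n+\frac{n\log n}{m\tau^{\bar\alpha}}\Big),$$
because $L^q=\Omega(\tau^{\bar\alpha})$. The first term is $O(n^{1/q})$. The second is $O(\tau)$: for $\bar\alpha=\alpha$ this follows from (\ref{eq:tau}), and for $\bar\alpha=q-\frac12$ from $\tau\geq n^{1/q}$. By Proposition \ref{prop:sort}, sorting takes time $O(\tau)$.

It remains to check the last $q$ block moves. Consider two agents with ranks $r<\tilde r$ and keys $\delta<\tilde\delta$. As keys are distinct integers, $\tilde r-r\leq\tilde\delta-\delta$. Suppose both select the same register in step $l$. Their keys share the first $l$ digits, so $\tilde\delta-\delta<D^{q-l}$. Their ranks share the last $q-l$ digits, so $\tilde r-r\geq D^{q-l}$. This is a contradiction.

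The collector strategy thus achieves time $O(\tau)$. With the silent strategy, this gives (\ref{eq:up2}) and completes the proof of Theorem \ref{thm:upper}.

\begin{corollary}
\label{cor:double}
Theorem \ref{thm:upper} also holds for double integrators that start at rest and obey $\|\dot\p_i\|\leq1$ and $\|\ddot\p_i\|\leq1$.
\end{corollary}
\begin{proof}
Every stroke has a duration $\ell\geq1/2$. With a common rest-to-rest velocity profile, it can be executed in time $\ell+1\leq3\ell$. The swarm passes through the same configurations.
\end{proof}

\section{Number of transmissions}
\label{sec:lower}
We now show that no protocol makes substantially better use of its $m$ transmissions.

\begin{theorem}
\label{thm:lower}
Consider the system of Sections \ref{sec:problem} and \ref{sec:comm}. If $1<\beta<\infty$, then
\begin{equation}
\label{eq:low1}
T^*=\Omega\Big(n^{\frac1q}+\min\Big\{n^{\frac2{q+1}},\Big(\frac n{m\log^2n}\Big)^{\frac1{1+\alpha}}\Big\}\Big).
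\end{equation}
If $\beta=\infty$, then
\begin{equation}
\label{eq:low2}
T^*=\Omega\Big(n^{\frac1q}+\min\Big\{n^{\frac2{q+1}},\frac nm\Big\}\Big).
\end{equation}
\end{theorem}

The proof constructs coefficients under which only a few agents influence the received values. The others must then follow trajectories that are safe for many alternative initial positions, and these trajectories do not fit into the available space and time.

The first step replaces a superposition by a sparse one, for many receivers at once.

\begin{proposition}
\label{prop:sparse}
Let $\rho\in(0,1)$, $\kappa\geq1$, $J\subseteq\mathcal N$, and $\omega_j\in\mathbb{R}^m$ for $j\in J$. Let $\Gamma\subset[1/\kappa,1]^J$ be finite and nonempty, and set
$$A:=3\kappa\rho^{-2}\log(8n|\Gamma|).$$
There are integers $w_j\in\{0,\dots,n\}$, at most $4Am+2$ of them nonzero, such that for every $\chi\in\Gamma$ there exist $\varepsilon_j\in[-\rho,\rho]$ with
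\begin{equation}
\label{eq:sparse}
\sum_{j\in J}w_j\chi_j\omega_j=\sum_{j\in J}(1+\varepsilon_j)\chi_j\omega_j .
\end{equation}
\end{proposition}
\begin{proof}
Give zero vectors the values $w_j=\varepsilon_j=0$ and discard them. Lewis' theorem \cite{lewis} states that, in suitable linear coordinates on the span of the remaining vectors, $\omega_j=\mu_j\theta_j$ with $\mu_j>0$, $\|\theta_j\|=1$ and
$$\sum_j\mu_j\theta_j\theta_j^\top=\mathbb I .$$
Taking traces gives $\sum_j\mu_j\leq m$.

Let $n_j:=\max\{1,\min\{n,\lfloor1/(A\mu_j)\rfloor\}\}$. Independently for each $j$, set $w_j=n_j$ with probability $1/n_j$, and $w_j=0$ otherwise. Then $\mathbb Ew_j=1$ and
\begin{equation}
\label{eq:mom}
|w_j-1|\mu_j\leq\frac1A,\qquad\mathbb E(w_j-1)^2\mu_j\leq\frac1A .
\end{equation}
Moreover, $1/n_j\leq2A\mu_j+1/n$. By Markov's inequality, with probability at least $1/2$ at most $4Am+2$ weights are nonzero.

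Fix $\chi\in\Gamma$ and let $M:=\sum_j\chi_j\mu_j\theta_j\theta_j^\top\succeq\mathbb I/\kappa$. Define
$$\varepsilon_i:=\sum_j(w_j-1)\chi_j\mu_j\,\theta_i^\top M^{-1}\theta_j .$$
Then $\sum_i\varepsilon_i\chi_i\omega_i=\sum_j(w_j-1)\chi_j\omega_j$, which is (\ref{eq:sparse}). The terms of $\varepsilon_i$ are independent and centered. By (\ref{eq:mom}), they are bounded by $\kappa/A$, and their total variance is at most
$$\frac1A\sum_j\chi_j\mu_j(\theta_i^\top M^{-1}\theta_j)^2=\frac{\theta_i^\top M^{-1}\theta_i}A\leq\frac\kappa A .$$
Bernstein's inequality yields
$$\Pr(|\varepsilon_i|>\rho)\leq2e^{-\rho^2A/(3\kappa)}=\frac1{4n|\Gamma|}.$$
By a union bound over $i$ and $\chi$, all requirements hold with probability at least $1/4$.
\end{proof}

Fix a protocol and a time $T\geq R$. With a sufficiently small constant $c>0$, assume that
\begin{equation}
\label{eq:small}
T^{q+1}\leq cn^2,\quad
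\begin{cases}
mT^{1+\alpha}\log^2n\leq cn&\text{if }\beta<\infty,\\
mT\leq cn&\text{if }\beta=\infty .
\end{cases}
\end{equation}
By Observation \ref{obs:travel}, it suffices to show that the protocol does not achieve time $T$. Note that $T\geq R$ and (\ref{eq:small}) force $n$ to be large. The interval $[0,T]$ contains $K=O(T)$ updates.

\textit{Instances.} The cube $[-R,R]^q$ contains at least $(3R/2)^q\geq2n$ integer points. Fix the displacements, and let $\mathcal S$ be a set of $n$ of these points. The first $f:=\lfloor n/256\rfloor$ agents are called \textit{free}. The others start at fixed distinct integer points of the cube outside $\mathcal S$. Let $\mathcal X$ be the set of assignments $x=(x_1,\dots,x_f)$ of distinct starts in $\mathcal S$ to the free agents. Then $|\mathcal X|\geq(n/2)^f$.

Up to time $T$, all agents stay in $\mathcal C:=[-2T,2T]^q$. There, nominal gains lie in $[1/\kappa,1]$, with
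$$\kappa:=(1+4\sqrt q\,T)^\alpha .$$
For $\beta<\infty$, fix $\rho>0$ with $[1-2\rho,(1+\rho)^2]\subset(1/\beta,\beta)$, and let $r:=\lceil8\kappa/\rho\rceil+1$. Fix also a grid $\mathcal Z\subset\mathcal C$ of $O(T^q)$ points and a rounding map $\z:\mathcal C\to\mathcal Z$ with $(1+\|\p-\z(\p)\|)^\alpha\leq1+\rho$. By the triangle inequality, for all $\p,\tilde\p\in\mathcal C$,
\begin{equation}
\label{eq:net}
\frac1{1+\rho}\leq\frac{\gamma(\z(\p),\tilde\p)}{\gamma(\p,\tilde\p)}\leq1+\rho .
\end{equation}
For $\beta=\infty$, let $r:=2$.

\textit{Reference runs.} For each $x\in\mathcal X$, a run is defined by prescribing the received values, one update after the other. The argument $k$ is omitted.

Let $B_1$ be a set of agents whose signals form a basis of the span of all signals, with maximal volume. Define $B_2$ in the same way among the remaining agents, and so on up to $B_r$. Ties are broken lexicographically, and a set is empty if no nonzero signal remains. These sets are called \textit{layers}. Put $B:=B_1\cup\dots\cup B_r$, $J:=\mathcal N\setminus B$, and
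$$\mathcal P:=\bigcap_{l=1}^r\Big\{\sum_{j\in B_l}a_j\omega_j:\ |a_j|\leq1\Big\}.$$
The set $\mathcal P$ is convex and symmetric. By Cramer's rule and the maximality of the volumes,
\begin{equation}
\label{eq:P}
\forall j\in J,\quad\omega_j\in\mathcal P .
\end{equation}

For $\beta<\infty$, apply Proposition \ref{prop:sparse} to $J$ and the vectors $(\gamma(\z,\p_j))_{j\in J}$, $\z\in\mathcal Z$. Take the lexicographically first valid weights $w$, and let agent $i$ receive
\begin{equation}
\label{eq:ref}
\nu_i=\!\!\sum_{j\in B\setminus\{i\}}\!\!\gamma(\p_i,\p_j)\omega_j+\sum_{j\in J}w_j\gamma(\z(\p_i),\p_j)\omega_j .
\end{equation}
For $\beta=\infty$, set $w:=0$ and
\begin{equation}
\label{eq:refinf}
\nu_i=\sum_{j\in B\setminus\{i\}}\omega_j .
\end{equation}

An agent is \textit{exposed} if, at one of the $K$ updates, it belongs to $B$ or has a nonzero weight. The \textit{pattern} of $x$ lists the layers and weights of all $K$ updates. The \textit{record} of $x$ consists of its pattern and the starts of the exposed free agents.

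\begin{observation}
\label{obs:record}
Let two instances in $\mathcal X$ have the same record. An agent that has the same start in both has the same signals, received values and trajectory in their reference runs.
\end{observation}
This follows by induction on $k$. Given the pattern, (\ref{eq:ref}) and (\ref{eq:refinf}) involve only the receiver and exposed agents, and the latter have the same starts in both instances.

\begin{proposition}
\label{prop:replace}
Let $x,\tilde x\in\mathcal X$ differ in a set $H$ of at most two agents, none of them exposed in $x$. For each $j\in H$, let $y^j\in\mathcal X$ have the record of $x$ and satisfy $y^j_j=\tilde x_j$. Then, on the instance $\tilde x$, there are admissible coefficients under which each $j\in H$ behaves as in the reference run of $y^j$, and every other agent as in that of $x$. In particular ($H=\emptyset$), reference runs are admissible.
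\end{proposition}
\begin{proof}
Assume the claim for the earlier updates. Let $\omega_j,\p_j$ refer to the reference run of $x$, and $\tilde\omega_j,\tilde\p_j$ to the run on $\tilde x$; they agree outside $H$. By Observation \ref{obs:record}, the runs of $x$ and $y^j$ have the same set $\mathcal P$. Hence $\tilde\omega_j\in\mathcal P$ for all $j\in J$, by (\ref{eq:P}). By the same observation, receiver $i$ must be given the value (\ref{eq:ref}) or (\ref{eq:refinf}) of the run of $x$, evaluated at the receiver position $\tilde\p_i$. Note that at least $r-1$ layers do not contain $i$.

Let $\beta=\infty$. Set $\xi_{ij}=1/(2n)$ for $j\in J\setminus\{i\}$ and $\xi_{ij}=1$ for $j\in B\setminus\{i\}$. The contribution of $J$ lies in $\frac12\mathcal P$. It is cancelled by changing the coefficients of one layer not containing $i$ by at most $1/2$. All coefficients remain positive.

Let $\beta<\infty$ and $\chi_j:=\gamma(\z(\tilde\p_i),\p_j)$. By (\ref{eq:sparse}), the second sum of the required value is $\sum_{j\in J}(1+\varepsilon_j)\chi_j\omega_j$. Let $U:=J\cap(H\cup\{i\})$ and, for $j\neq i$, set provisionally
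$$\xi_{ij}=\begin{cases}(1+\varepsilon_j)\chi_j&\text{if }j\in J\setminus U,\\ \gamma(\tilde\p_i,\tilde\p_j)&\text{otherwise.}\end{cases}$$
These coefficients are admissible by (\ref{eq:net}). The value they produce falls short of the required one by
$$\sum_{j\in U}(1+\varepsilon_j)\chi_j\omega_j-\sum_{j\in H\setminus\{i\}}\gamma(\tilde\p_i,\tilde\p_j)\tilde\omega_j\ \in\ 8\mathcal P .$$
Divide this vector equally among $r-1$ layers not containing $i$. Each of their coefficients changes by at most $8/(r-1)\leq\rho/\kappa$. This is at most $\rho$ times its nominal gain, so (\ref{eq:adm}) still holds.
\end{proof}

The next step is geometric.

\begin{proposition}
\label{prop:volume}
Let $\mathcal F\subseteq\mathcal N\times\mathcal S$. For each $(j,s)\in\mathcal F$, let $\pi_{j,s}:[0,T]\to\mathcal C$ be a path with speed at most $1$ and $\pi_{j,s}(0)=s$. For all $(j,s),(\tilde\jmath,\tilde s)\in\mathcal F$ with $j\neq\tilde\jmath$, assume that
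\begin{itemize}
\item[(a)] their paths are at distance at least $1/2$ at time $T$;
\item[(b)] if $s\neq\tilde s$, their paths are at distance at least $1$ at all times.
\end{itemize}
Then $|\mathcal F|=O(T^{q+1})$.
\end{proposition}
\begin{proof}
Divide $\mathcal C$ into $O(T^q)$ cells of diameter at most $1/5$. Choose $O(T)$ instants from $0$ to $T$, at most $1/4$ apart. It suffices to show that each path is alone in its cell at one of these instants.

Suppose that $\pi_{j,s}$ is never alone. By (b), a path in the same cell either has the start $s$ and another agent, or the agent $j$ and another start. Call these companions of the first and of the second kind. At time $0$ all companions are of the first kind. By (a), at time $T$ all are of the second kind.

Hence there is a companion $\pi_{\tilde\jmath,s}$ of the first kind at some instant, and a companion $\pi_{j,\tilde s}$ of the second kind at the next. At the earlier instant, their distance is at most $\frac15+\frac15+2\cdot\frac14<1$. They differ in both agent and start, which contradicts (b).
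\end{proof}

Call $x\in\mathcal X$ \textit{fast} if, in its reference run, all points $\p_i(T)-\dd_i$ lie within $1/8$ of a common point.

\begin{proposition}
\label{prop:count}
Assume (\ref{eq:small}), and let all runs of Proposition \ref{prop:replace} be safe. Then at most $2^{-f}|\mathcal X|$ instances are fast.
\end{proposition}
\begin{proof}
We first divide the records into at most $2^f$ groups. Within a group, the set $E$ of exposed free agents will be fixed, $|E|\leq f/2$, and the record will be determined by the starts of $E$.

For $\beta<\infty$, group by pattern. One update exposes $O(m\kappa\log n)$ agents. A pattern is therefore a list of $O(mT^{1+\alpha}\log n)$ entries, each naming an update, an agent, and its layer or weight. An entry takes $O(\log n)$ bits, so (\ref{eq:small}) gives the claims.

For $\beta=\infty$, group by $E$. Here $|E|\leq2mK\leq f/2$. The layers do not change if they are computed within any set of agents that contains $B$. The pattern can thus be recovered by simulating only $E$ and the agents that are not free.

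Now fix the record of a fast instance $x$. Let $\mathcal F$ be the set of pairs $(j,y_j)$, where $y$ is fast and has this record, and $j\notin E$ is free. By Observation \ref{obs:record}, each $(j,s)\in\mathcal F$ has a well-defined trajectory $\pi_{j,s}$. The trajectory of agent $n$, which is not free, is also determined by the record. Hence $\pi_{j,s}(T)-\dd_j$ lies within $1/4$ of the fixed point $\p_n(T)-\dd_n$. This gives condition (a).

Delete from $\mathcal F$ the at most $f^2$ pairs whose start is used by $x$. Any two remaining pairs with different agents and different starts can be substituted into $x$ to give an instance in $\mathcal X$. By Proposition \ref{prop:replace}, their trajectories occur together in a safe run. This gives condition (b). By Proposition \ref{prop:volume} and (\ref{eq:small}),
$$|\mathcal F|\leq f^2+O(T^{q+1})\leq2f^2 .$$

Let $e:=|E|$. By the inequality of arithmetic and geometric means, the number of fast instances with this record is at most
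$$\Big(\frac{|\mathcal F|}{f-e}\Big)^{f-e}\leq(4f)^{f-e}\leq\Big(\frac n{64}\Big)^{f-e}\leq n^{f-e}\,8^{-f}.$$
A group contains at most $n^e$ records. In total, at most $2^fn^f8^{-f}\leq2^{-f}|\mathcal X|$ instances are fast.
\end{proof}

If the protocol achieved time $T$, all admissible runs would be safe and every $x\in\mathcal X$ would be fast. Proposition \ref{prop:count} excludes this, and Theorem \ref{thm:lower} is proved.

The bound does not depend on coefficients that form a set of probability zero.

\begin{corollary}
\label{cor:random}
Let $1<\beta<\infty$. Suppose the ratios in (\ref{eq:adm}) are instead independent random variables whose densities are positive on $(1/\beta,\beta)$. If a Borel measurable protocol satisfies (\ref{eq:safe}) and (\ref{eq:form}) with probability one on every instance, for a fixed $T$, then $T$ obeys the bound (\ref{eq:low1}).
\end{corollary}
\begin{proof}
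Add $\sum_{j\in B\setminus\{i\}}\eta_{ij}(k)\gamma(\p_i,\p_j)\omega_j$ to (\ref{eq:ref}), where the $\eta_{ij}(k)$ are independent and uniform on $(-\rho,\rho)$. For every fixed $\eta$, the above arguments are unchanged, and all ratios lie in $(1/\beta,\beta)$. The guarantees are used only in the runs of Proposition \ref{prop:replace}, which are indexed by finitely many pairs $(x,\tilde x)$.

Fix such a pair and condition on the values of $\eta$ before update $k$. Suppose that, up to and including this update, the agents of $H$ are unexposed and their signals lie in $\mathcal P$. The values $\nu_i(k)$ are then independent. The signals of $B\setminus\{i\}$ span all signals heard by $i$, so $\nu_i(k)$ has a density on that span. It also lies in the image under (\ref{eq:wmac}) of the open box of ratios $(1/\beta,\beta)^{n-1}$. On this image, the value produced by the random channel has an almost everywhere positive density.

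By induction on $k$, on the event that Proposition \ref{prop:replace} applies to the pair, the law of the received values is absolutely continuous with respect to their law under the random channel on $\tilde x$. Hence, for almost every $\eta$, all runs used satisfy the guarantees. One such $\eta$ gives the contradiction.
\end{proof}

\section{Comparison}
\label{sec:comp}
Theorems \ref{thm:upper} and \ref{thm:lower} together give (\ref{eq:law}). For a fixed number of broadcasts, they read as follows.

\begin{corollary}
Let $m\geq q+1$ be fixed and $1<\beta<\infty$. Then
$$T^*=\begin{cases}
\Theta(n^{2/(q+1)})&\text{if }\alpha<\frac{q-1}2,\\[2pt]
n^{1/(1+\alpha)+o(1)}&\text{if }\frac{q-1}2\leq\alpha\leq q-1,\\[2pt]
\Theta(n^{1/q})&\text{if }\alpha>q-1 .
\end{cases}$$
For fixed $m$ and $\beta=\infty$, $T^*=\Theta(n^{2/(q+1)})$.
\end{corollary}

In the plane with three broadcasts, letting the agents report one after the other takes time of order $n$. If the coefficients are only known to be positive, the optimum is $\Theta(n^{2/3})$. If they follow an inverse-square law within a fixed factor, it is $\Theta(\sqrt n)$, the order of the travel time alone.

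In three dimensions, the inverse-square law is exactly the critical case. There $T^*$ lies between constant multiples of $n^{1/3}$ and $(n\log n)^{1/3}$.

For $\alpha<q-1$, weak path loss has to be compensated by bandwidth. Up to logarithmic factors, $m=n^{(q-1-\alpha)/q}$ broadcasts per update are necessary and sufficient for time $O(n^{1/q})$.

The assumption $\beta>1$ cannot be dropped. On the ideal channel, $\beta=1$ and $\alpha=0$, agent $i$ can send $(N\sigma_i+\delta_i)N^{2i}$. A single broadcast then reveals all sources and destinations, and time $O(n^{1/q})$ suffices. For fixed $m$, any fixed uncertainty in these coefficients, however small, raises the optimum to $\Theta(n^{2/(q+1)})$.

\section{Conclusion}
\label{sec:concl}
For compact, synchronized swarms without proximity sensors, the optimal time for a collision-free formation has been determined as a function of bandwidth and path loss. The bounds agree up to logarithmic factors, and up to constants when the coefficients are only known to be positive. They also hold for double integrators that start at rest and have bounded speed and acceleration, by Corollary \ref{cor:double} and because the lower bound uses only the speed limit.

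The logarithmic gap between (\ref{eq:up2}) and (\ref{eq:low1}) remains open. The lower bound does not cover protocols that accept a positive probability of collision. The strategies have large constants, and they use free space whose diameter can be proportional to their running time. The optimal time in a confined workspace is a further open question.

\end{document}
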